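\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hs}{{\mathbb{H}^s}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ee}{\mathbf{e}_1}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Logarithmic quantization rates for variational mean field games\\ with time-dependent H\"older potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sarrazin's convergence theorem for the Lagrangian discretization of variational mean field games asks the regularization parameter to dominate $\tau_N$, the squared error made when the optimal crowd is quantized by $N$ curves in $\Hs$, $\frac12<s<1$. We show that this error can be logarithmic. We work on a cube of dimension $d\geq2$ with quadratic kinetic cost. For hard congestion and each $0<\beta<2$, we construct a small time-dependent $\C^\beta$ potential for which any $N$ curves miss half of the players by $(\log N)^{s-2/(2-\beta)-o(1)}$ in $\Hs$. The exponent is optimal: for every convex integral congestion, a matching upper bound holds outside any fixed positive fraction of the players. Strict convexity changes the exponent. For a congestion cost that is smooth and uniformly convex near the uniform density, a uniform initial crowd, no terminal cost and $0<\beta<\frac12$, the worst value of $\tau_N$ over a small ball of $\C^\beta$ potentials has exact order $(\log N)^{-2(1+\beta-s)/(1-2\beta)}$.
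\end{abstract}

\section{Introduction}

In the mean field games of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC}, each member of a continuum of players chooses a trajectory and pays a price that depends on the density of the others. When the game is variational \cite{BCS}, one looks for a probability measure $Q$ on $\Gamma=\C([0;T],\R^d)$, with prescribed initial distribution $e_0\#Q=\mu^0$, which minimizes
\begin{equation}\label{eq:J}
J(Q)=\int_\Gamma\left[\int_0^T\Big(\frac{|\gamma'(t)|^2}{2}+V(t,\gamma(t))\Big)dt+\Phi(\gamma(T))\right]dQ(\gamma)+\int_0^TF(e_t\#Q)\,dt .
\end{equation}
Here $e_t(\gamma)=\gamma(t)$, and $F(\rho)=\int_\Omega f(\rho)\,dx$ is a convex congestion cost.

Sarrazin \cite{Sar} discretizes a class of problems containing \eqref{eq:J}. He restricts $Q$ to uniform measures on $N$ curves and replaces $F$ by its Moreau envelope in the Wasserstein space, with parameter $\epsilon_N$. His convergence results \cite[Propositions 4 and 8]{Sar} assume that $\tau_N(Q)=o(\epsilon_N)$ for a minimizer $Q$, where
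\begin{equation}\label{eq:tau}
\tau_N(Q)=\inf\Big\{W_{2,\Hs}^2\Big(Q,\frac1N\sum_{i=1}^N\delta_{\gamma_i}\Big)~\Big|~\gamma_1,\dots,\gamma_N\in\Hs([0;T],\R^d)\Big\}.
\end{equation}
The size of $\tau_N$ is left open there. Sarrazin notes that a Lipschitz velocity field makes the support of $Q$ a $d$-dimensional set, so that $\epsilon_N$ may be a negative power of $N$. He also suggests that the dimension is still $d$ in an experiment where trajectories split. The method goes back to M\'erigot and Mirebeau \cite{MM}, who proved that minimizing generalized incompressible flows have quantization dimension between $d$ and $2d$ when the pressure has a Lipschitz gradient. We know of no earlier lower bound for \eqref{eq:J} beyond $\tau_N\gtrsim N^{-2/d}$, which comes from the initial positions alone.

\medskip
\textbf{Lower bounds:} We take $\Omega=[0;1]^d$ and $\frac12<s<1$, and consider two kinds of congestion:
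\begin{itemize}
\item[\textbf{(H)}] $f=0$ on $[0;\bar\rho]$ and $f=+\infty$ elsewhere, with $\bar\rho>1$. Up to scaling, this is the hard congestion of the first experiment of \cite{Sar}.
\item[\textbf{(S)}] $f$ is $\C^\infty$ near $1$ and $f''(1)>0$. This includes the powers $\rho^m$, $m>1$, and the entropy.
\end{itemize}
To each case and each of the spaces $X=\Gamma$ (with the uniform norm) and $X=\Hs$ we attach an exponent $\kappa_X$:
\begin{equation}\label{eq:kappa}
\renewcommand{\arraystretch}{2.1}
\begin{array}{c|c|c|c}
 &\text{range of }\beta&\kappa_\Gamma&\kappa_{\Hs}\\\hline
\textbf{(H)}&0<\beta<2&\dfrac{2}{2-\beta}&\dfrac{2}{2-\beta}-s\\
\textbf{(S)}&0<\beta<\frac12&\dfrac1{1-2\beta}&\dfrac{1+\beta-s}{1-2\beta}
\end{array}
\end{equation}
Let $d\geq2$, let $\mu^0$ be uniform and let $\Phi=0$. In Section \ref{sec:lower} we build arbitrarily small time-dependent $\C^\beta$ potentials for which any $N$ curves stay at distance at least $(\log N)^{-\kappa_X-o(1)}$ in $X$ from half of the players. Every optimal crowd is then infinite-dimensional, and no negative power of $N$ satisfies the hypothesis of \cite{Sar}. In case (H) this happens with potentials of class $\C^{1,\alpha}$, for any given $\alpha<1$.

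\medskip
\textbf{Upper bounds:} All four exponents are optimal. In Section \ref{sec:general} we show that the rates of line (H) are achieved outside any fixed positive fraction of the players. This holds for every convex integral congestion, with no smallness assumption on $V\in\C^\beta$ and no regularity assumption on the solution. In Section \ref{sec:strict} we show that, in case (S) with $\mu^0$ uniform, $\Phi=0$ and $V$ small, the rates of line (S) are achieved for the whole crowd. This gives the exact worst-case order of $\tau_N$ in that setting. Section \ref{sec:conseq} draws the consequences for the discretization and lists what is not proved.

\medskip
\textbf{Related ideas:} Logarithmic quantization rates are familiar for Gaussian processes \cite{LP}. Here they arise without noise, for players who follow a continuous gradient field. Our examples use Stokes drift, that is, the fact that a bracket of gradient fields need not be a gradient, which also underlies Otto's curvature computation \cite{Otto}. With it we imitate the random shears of Pierrehumbert \cite{Pie}. We control pairs of players through a negative power of their distance, as in \cite{BCG}. Section \ref{sec:general} rests on an averaged form of Mather's crossing lemma \cite{Mat}, obtained from translated competitors in the spirit of \cite{PS}, and on the adaptive partitions of Birman and Solomyak \cite{BS}. Discarding a small set of trajectories to gain compactness is also the strategy of \cite{CDL} for Sobolev fields. Section \ref{sec:strict} uses Lions' elliptic reformulation of the game (see \cite{Mun}) and the commutator identity of \cite{CET}. A gain of regularity along trajectories is studied for random H\"older fields in \cite{CHR}.

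\section{Preliminaries}

We fix $\Omega=[0;1]^d$, $T>0$ and $s\in(\frac12;1)$. The function $f:[0;+\infty)\to\R\cup\{+\infty\}$ is convex, lower semi-continuous and superlinear, and $F=+\infty$ on measures that are not densities on $\Omega$. The functions $V$ and $\Phi$ are continuous. If $J(Q)<\infty$, then $Q$-almost every curve is in $\mathbb H^1$ and stays in $\Omega$. In case (S) we assume $f'(1)=0$, since adding an affine function to $f$ only adds a constant to $J$.

\medskip
\textbf{Notation:} Functions on $\Omega$ are extended to $\R^d$ so as to be $2$-periodic and even in each variable. This amounts to composing them with the $1$-Lipschitz folding map $\pi:\R^d\to\Omega$. We set $\T=\R^d/(2\mathbb Z)^d$. The norm $\norm{V}_{\C^\beta}$ is that of the extension, in $(t,x)$ jointly. It is the Lipschitz norm if $\beta=1$ and the $\C^{1,\beta-1}$ norm if $\beta>1$. In the last case, $V\in\C^\beta$ therefore includes a Neumann condition on $\partial\Omega$. We write $\lesssim$ and $\asymp$ for inequalities up to constants that depend only on the fixed data.

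For an interval $I$ we put
\[
[z]_I^2=\int_I\int_I\frac{|z(t)-z(t')|^2}{|t-t'|^{1+2s}}\,dt\,dt',\qquad\norm z_{\Hs}^2=\norm z_{\mathbb L^2}^2+[z]^2_{[0;T]}.
\]
The quantity $[z]_I^2$ is superadditive in $I$, and the Sobolev embedding gives, after scaling,
\begin{equation}\label{eq:morrey}
[z]_I^2\gtrsim|I|^{1-2s}\sup_{t,t'\in I}|z(t)-z(t')|^2 .
\end{equation}

For $X\in\{\Gamma,\Hs\}$ and $0\leq\theta<1$, let $r_N^X(Q,\theta)$ be the infimum of the radii $r$ such that some union of $N$ closed balls of $X$ of radius $r$ has $Q$-measure at least $1-\theta$. Clearly
\begin{equation}\label{eq:taur}
\tau_N(Q)\geq\tfrac12\,r_N^{\Hs}(Q,\tfrac12)^2 .
\end{equation}

We use the superposition principle \cite[Theorem 8.2.1]{AGS}: if a narrowly continuous curve of probability measures solves $\partial_t\mu+\dv(\mu v)=0$ with $v\in\mathbb L^2(d\mu_t\,dt)$, then $\mu_t=e_t\#Q$ for some $Q$ concentrated on integral curves of $v$. Minimizers will be identified by the usual verification argument.

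\begin{lem}\label{lem:verif}
Let $\Phi=0$ and let $u\in\C^1([0;T]\times\Omega)$ vanish at $t=T$. Let $Q_*$ be admissible, of finite energy, and concentrated on integral curves of $\nabla u$, with densities $\rho(t,\cdot)$. Assume that
\[
p:=\partial_tu+\tfrac12|\nabla u|^2-V\in\partial f(\rho)\quad\text{almost everywhere.}
\]
Then $Q_*$ is a minimizer, and every minimizer is concentrated on integral curves of $\nabla u$. If $f$ is strictly convex near the range of $\rho$, every minimizer has the time marginals of $Q_*$.
\end{lem}

\begin{proof}
Along an $\mathbb H^1$ curve in $\Omega$ we have $\frac12|\gamma'|^2+V=\frac12|\gamma'-\nabla u|^2+\frac{d}{dt}u(t,\gamma)-p$. Hence an admissible $Q$ of finite energy, with densities $\tilde\rho$, satisfies
\[
J(Q)-J(Q_*)=\frac12\int_\Gamma\int_0^T|\gamma'-\nabla u(t,\gamma)|^2\,dt\,dQ+\int_0^T\!\!\int_\Omega\big[f(\tilde\rho)-f(\rho)-p(\tilde\rho-\rho)\big]dx\,dt .
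\]
Both integrands are nonnegative, and the claims follow.
\end{proof}

\section{Optimal crowds of infinite dimension}\label{sec:lower}

\begin{thm}[Lower bounds]\label{thm:lower}
Let $d\geq2$, let $\mu^0$ be the Lebesgue measure on $\Omega$ and let $\Phi=0$. Assume (H) or (S), with $\beta$ and $\kappa_X$ as in \eqref{eq:kappa}, and let $\eta>0$. There are $c,C>0$ such that the following holds for both $X=\Gamma$ and $X=\Hs$.
\begin{itemize}
\item \textbf{(Worst case)} For every large $N$ there is a smooth $V$ with $\norm V_{\C^\beta}\leq\eta$ for which every minimizer satisfies
\[r_N^X(Q,\tfrac12)\geq c\,(\log N)^{-\kappa_X}.\]
\item \textbf{(Single potential)} There is one $V$ with $\norm V_{\C^\beta}\leq\eta$ for which every minimizer satisfies, for all large $N$,
\[r_N^X(Q,\tfrac12)\geq(\log N)^{-\kappa_X}(\log\log N)^{-C}.\]
The support of every minimizer has infinite Hausdorff dimension in $\Gamma$.
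\end{itemize}
\end{thm}

By Lemma \ref{lem:verif}, we may first choose $(\rho,u)$ solving the continuity equation and then read off $V$. The task is to stir the crowd with a gradient field while keeping its density close to $1$. We begin with a periodic oscillation whose net effect is a shear.

Let $A>0$, to be fixed in Lemma \ref{lem:pair}, and let $w(y)=A\sin(y_2)\,\ee$. The flow of $w$ is $y\mapsto y+tw(y)$. Choose $\alpha_2\in\C_c^\infty(0;\frac12)$ with a maximum equal to $1$ at $\frac14$, and let $\alpha_1$ be the multiple of $\alpha_2'$ such that $\int\alpha_1\alpha_2'=A/2$. With $p_1=\cos y_1$ and $p_2=\sin y_1\sin y_2$, define $P$, of period $1$ in $\sigma$, by
\[
P(\sigma,y)=\begin{cases}\alpha_1(\sigma)p_1(y)+\alpha_2(\sigma)p_2(y)&\text{if }0\leq\sigma\leq\frac12,\\ P(\sigma-\frac12,\,y-\frac\pi2\ee)&\text{if }\frac12\leq\sigma\leq1.\end{cases}
\]
For small $|a|$, set $\varrho(a,\sigma,y)=1-a\Delta P(\sigma,y)$. Let $U(a,\sigma,\cdot)$ be the $2\pi$-periodic solution with zero mean of
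\begin{equation}\label{eq:cell}
\partial_\sigma\varrho+\dv(\varrho\nabla U)=0 .
\end{equation}
It is smooth in all its arguments. For each $\sigma$, the functions $P$, $\varrho$ and $U$ are even under a common central symmetry in $y$, about $0$ or about $\frac\pi2\ee$.

\begin{lem}\label{lem:drift}
The flow $Y$ of $\nabla U(a,\cdot,\cdot)$ satisfies, in $\C^1$ with respect to $y$ and uniformly in $\sigma\in[0;1]$,
\[
Y(\sigma,y)=y+a\nabla P(\sigma,y)+O(a^2),\qquad Y(1,y)=y+a^2w(y)+O(a^3).
\]
\end{lem}

\begin{proof}
Expanding \eqref{eq:cell} gives $U=a\,\partial_\sigma P+a^2U_2+O(a^3)$. This proves the first formula, and shows that $Y(1,y)=y+a^2\tilde w(y)+O(a^3)$ with
\[
\tilde w=\int_0^1\big(\nabla^2\partial_\sigma P\,\nabla P+\nabla U_2\big)\,d\sigma .
\]
The integral of the first term over $[0;\frac12]$ equals
\[
\tfrac A2\big(\nabla^2p_2\nabla p_1-\nabla^2p_1\nabla p_2\big)=\tfrac A2\nabla(\nabla p_1\cdot\nabla p_2)+A\cos^2(y_1)\sin(y_2)\,\ee .
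\]
The integral over $[\frac12;1]$ is its translate by $\frac\pi2\ee$. Hence $\tilde w-w$ is the gradient of a periodic function. Since $\varrho=1$ at $\sigma=0$ and $\sigma=1$, the map $Y(1,\cdot)$ preserves volume, so $\dv\tilde w=0$. As $\dv w=0$ too, that periodic function is harmonic, and $\tilde w=w$.
\end{proof}

We now place a small copy of this motion inside $\Omega$. Fix a closed cube $K$ in the interior of $\Omega$ with $|K|>\frac34$. The parameters are a length $\ell$, a period $h\geq\ell$, an amplitude $a>0$ with $a^{-2}\in\mathbb N$, a rotation $R$ and a phase $\varphi\in[0;2\pi]^d$. We write
\[
\sigma=t/h,\qquad y=Rx/\ell+\varphi,\qquad\varsigma=a+\sqrt\ell/a .
\]

\begin{lem}\label{lem:step}
If $\varsigma$ is small enough, there is a smooth solution $(\rho,u)$ of $\partial_t\rho+\dv(\rho\nabla u)=0$ on $[0;h/a^2]\times\T$, even in each space variable and equal to $(1,0)$ near both ends of the time interval, with the following properties. The constants do not depend on $\ell,h,a,R,\varphi$.
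\begin{itemize}
\item \textbf{(Size)} $|\partial_t^i\nabla^j(\rho-1)|\leq C_{ij}\,a\,\ell^{-j}h^{-i}$ and $|\partial_t^i\nabla^ju|\leq C_{ij}\,a\,\ell^{2-j}h^{-1-i}$ for all $i,j\geq0$.
\item \textbf{(Motion)} In the variables $(\sigma,y)$, the integral curves of $\nabla u$ starting in $K$ satisfy, for integers $j$ and $\sigma\in[0;1]$,
\begin{align}
y(j)&=y(0)+ja^2w(y(0))+O(\varsigma),&&0\leq j\leq a^{-2},\label{eq:slow}\\
y(j+\sigma)&=y(j)+a\nabla P(\sigma,y(j))+O(a^2),&&0\leq j<a^{-2}.\label{eq:fast}
\end{align}
The error in \eqref{eq:slow} is $O(\varsigma)$ in $\C^1$ as a function of $y(0)$.
\end{itemize}
\end{lem}

We call such a pair $(\rho,u)$ a \emph{step}.

\begin{proof}
By rescaling time we may take $h=\ell$. We use the rotated coordinates $Rx$ and omit $R$. Fix a smooth cutoff $0\leq\chi\leq1$, compactly supported in the interior of $\Omega$ and equal to $1$ near $K$. On $\Omega$ set
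\[
\rho=1-a\ell^2\Delta_x\big[\chi(x)P(\sigma,x/\ell+\varphi)\big]=\rho_0+\ell\rho_1+\ell^2\rho_2 .
\]
Here $\rho_0=\varrho(a\chi(x),\sigma,y)$, $\rho_1=-2a\nabla\chi\cdot\nabla_yP$ and $\rho_2=-aP\Delta\chi$. The total mass is $1$ at all times.

\emph{Approximate solution.} Let $u_0(x,\sigma,y)=U(a\chi(x),\sigma,y)$ and $\bar u=\ell u_0+\ell^2u_1$, with $u_1$ to be chosen. In the expansion of $g:=\partial_t\rho+\dv(\rho\nabla\bar u)$ in powers of $\ell$, the term of order $\ell^{-1}$ vanishes by \eqref{eq:cell}. The term of order $1$ is $\dv_y(\rho_0\nabla_yu_1)+g_1$, where
\[
g_1=\partial_\sigma\rho_1+\dv_y(\rho_1\nabla_yu_0+\rho_0\nabla_xu_0)+\dv_x(\rho_0\nabla_yu_0).
\]
Under the central symmetry in $y$, $\rho_0$ and $u_0$ are even and $\rho_1$ is odd. So $g_1$ is odd and has zero mean in $y$. We take for $u_1$ the periodic solution with zero mean of $\dv_y(\rho_0\nabla_yu_1)=-g_1$. It vanishes wherever $\chi$ is locally constant. Now $g$ is compactly supported in the interior of $\Omega$, has zero integral, and satisfies $|\partial_\sigma^i\nabla^jg|\leq C_{ij}a\ell^{1-j}$.

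\emph{Correction.} Extend $\rho$, $\bar u$ and $g$ evenly to $\T$. Let $q$ be the solution with zero mean of $\dv(\rho\nabla q)=-g$ on $\T$, which is even by uniqueness, and set $u=\bar u+q$. We have
\[
\nabla q=\nabla\Delta^{-1}\dv\big((1-\rho)\nabla q\big)-\nabla\Delta^{-1}g .
\]
The operator $\nabla\Delta^{-1}\dv$ is bounded on $\mathbb L^{2d}(\T)$ and $|\rho-1|\lesssim a$, so the first term can be absorbed. Differentiating in $\sigma$ and arguing by induction, we get $\norm{\nabla\partial_\sigma^iq}_{\mathbb L^{2d}}\leq C_ia\ell$. Morrey's inequality then gives $\norm{\partial_\sigma^iq}_{\C^{1/2}(\T)}\leq C_ia\ell$.

For any $x_0$, the function $\tilde q(\sigma,y)=[q(\sigma,x_0+\ell y)-q(\sigma,x_0)]/\ell$ and its derivatives in $\sigma$ are therefore $O(a\sqrt\ell)$ on the unit ball. It solves $\dv_y(\rho\nabla_y\tilde q)=-\ell g$, whose coefficient is bounded in every $\C^k$ in the variables $(\sigma,y)$. Interior elliptic estimates, again with an induction on $i$, yield
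\begin{equation}\label{eq:q}
|\partial_\sigma^iq|\leq C_i\,a\ell,\qquad|\partial_\sigma^i\nabla^jq|\leq C_{ij}\,a\,\ell^{3/2-j}\quad(j\geq1).
\end{equation}
This proves \textbf{(Size)}. When $\sigma$ is near an integer, $P=0$, and so $(\rho,u)=(1,0)$.

\emph{Trajectories.} During the step a curve moves by $O(\ell/a)=O(\sqrt\ell)$. If it starts in $K$, it thus stays in the interior of $\{\chi=1\}$. There, by \eqref{eq:q}, it solves $dy/d\sigma=\nabla U(a,\sigma,y)+O(a\sqrt\ell)$, with the error measured in $\C^1$. Lemma \ref{lem:drift} gives \eqref{eq:fast}. It also shows that each map $y(j)\mapsto y(j+1)$ equals $\mathrm{id}+a^2w+O(a^2\varsigma)$ in $\C^1$. These maps form a perturbed Euler scheme of step $a^2$ for $w$. The discrete Gr\"onwall lemma, applied to $y(j)$ and then to its differential, gives \eqref{eq:slow}.
\end{proof}

Consider two integral curves $\gamma,\tilde\gamma$ of a step, starting at distinct points of $K$. Let $z$ and $z'$ be the values of $(\gamma-\tilde\gamma)/\ell$ at the beginning and at the end of the step. Given $b,r_0>0$, we say that the step \emph{separates} the two curves if $|\sin((Rz)_2)|\geq b$, and we set
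\[
\Lambda(z)=\max\big(1,\;8(r_0/|z|)^{1/4}\big).
\]

\begin{lem}\label{lem:pair}
One can fix $A,b,r_0>0$ and $\lambda\in(0;1)$ so that the following holds whenever $\varsigma$ is small enough.
\begin{itemize}
\item \textbf{(Expansion)} If $R\in SO(d)$ and $\varphi$ are independent and uniformly distributed, then
\[\E\big[\lambda^{\mathbf 1\{\text{the step separates}\}}\Lambda(z')\big]\leq\tfrac12\Lambda(z).\]
\item \textbf{(Distance)} If the step separates the curves, then $|z|\geq b$ and $[\gamma-\tilde\gamma]^2_{[0;h/a^2]}\gtrsim\ell^2h^{1-2s}$.
\end{itemize}
\end{lem}

\begin{proof}
Let $S=\mathrm{id}+w$, and let $y$ be the rescaled starting point of $\gamma$. It is uniform modulo $2\pi$ and independent of $\omega=Rz/|z|$, which is uniform on the sphere. Both $\sup_{c\in\R}\int_0^{2\pi}|c+\cos t|^{-1/4}dt$ and $\E|\omega_2|^{-1/4}$ are finite. Hence
\[
\E|DS(y)\omega|^{-1/4}\leq\E|\omega_1+A\omega_2\cos y_2|^{-1/4}\leq C_dA^{-1/4}.
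\]
Fix $A$ so that this is at most $\frac1{16}$, and put $L=2+2A$. The map $S^{-1}$ is $(1+A)$-Lipschitz, and by \eqref{eq:slow} the step acts as $S+O(\varsigma)$ in $\C^1$. Taking $r_0$ and then $\varsigma$ small, we obtain
\[
|z'|\geq\tfrac12|DS(y)\omega|\,|z|\quad\text{if }|z|\leq r_0,\qquad\qquad|z'|\geq|z|/L\quad\text{for all }z.
\]
If $|z|\leq r_0$, then $\Lambda(z)\geq8$, and so $\E\Lambda(z')\leq1+\frac18\Lambda(z)\leq\frac14\Lambda(z)$.

If $|z|>r_0$, the set $\{t\in[-1;1]:|\sin(|z|t)|<b\}$ has length at most $Cb(1+1/r_0)$. The law of $\omega_2$ is absolutely continuous, so we can fix $b$ such that the step fails to separate with probability at most $1/(4L)$, uniformly in $z$. Since $\Lambda(z')\leq L\Lambda(z)$, the choice $\lambda=1/(4L)$ proves \textbf{(Expansion)}.

Suppose now that the step separates. Clearly $|z|\geq b$. The second component of $w$ is zero, so \eqref{eq:slow} gives $|\sin(y_2(j)-\tilde y_2(j))|\geq b-O(\varsigma)$ for every $j$. A direct computation shows that
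\[
\sum_{\sigma\in\{1/4,\,3/4\}}|\nabla P(\sigma,y)-\nabla P(\sigma,\tilde y)|^2=2-2\cos(y_1-\tilde y_1)\cos(y_2-\tilde y_2)\geq\sin^2(y_2-\tilde y_2).
\]
By \eqref{eq:fast}, $\gamma-\tilde\gamma$ oscillates by at least $ab\ell/2$ on each of the $a^{-2}$ periods of length $h$. Summing \eqref{eq:morrey} over these periods proves \textbf{(Distance)}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Parameters.} Let $\nu\in(0;1)$. For small $\ell$ we choose $a$ and $h$ as follows.
\begin{itemize}
\item In case (H), $a$ is a constant, small enough for Lemmas \ref{lem:step} and \ref{lem:pair} and for $\frac12<\rho<\bar\rho$, and $h=\ell^{1-\beta/2}/\sqrt\nu$.
\item In case (S), $a=\lceil(\nu\ell^\beta)^{-2}\rceil^{-1/2}$ and $h=\ell$. Since $\beta<\frac12$, we have $\varsigma\to0$ as $\ell\to0$.
\end{itemize}
During a step we set $V=\partial_tu+\frac12|\nabla u|^2-f'(\rho)$, where $f'(\rho)=0$ in case (H). By \textbf{(Size)}, $|\nabla_{t,x}^jV|\leq C\nu\ell^{\beta-j}$ for $j=0,1,2$, with $C$ independent of $\nu$. Hence $\norm V_{\C^\beta}\leq\eta/2$ once $\nu$ is fixed small enough. In both cases $\norm{\nabla_{t,x}u}_\infty\to0$ as $\ell\to0$. Writing $m=\ell^{-1/\kappa_\Gamma}$, we have in both cases
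\begin{equation}\label{eq:scaling}
h/a^2\asymp1/m,\qquad m\,\ell^2h^{1-2s}\asymp m^{-2\kappa_{\Hs}} .
\end{equation}

\emph{Blocks.} A \emph{block} is a succession of $n$ steps with the same $\ell$. Let $\mathcal K$ be the set of starting points whose curve lies in $K$ at the beginning of each of these steps. Let $\mathcal N(x,\tilde x)$ be the number of steps that separate the curves starting at $x$ and $\tilde x$. Draw all rotations and phases independently. Applying \textbf{(Expansion)} $n$ times and using $\Lambda\geq1$, we get
\[
\E\int_{\mathcal K}\int_{\mathcal K}\lambda^{\mathcal N(x,\tilde x)}\,dx\,d\tilde x\leq2^{-n}\int_K\int_K\Lambda\Big(\frac{x-\tilde x}\ell\Big)dx\,d\tilde x\leq C2^{-n}.
\]
For each $(\ell,n)$ we fix a realization for which the double integral on the left is at most $C2^{-n}$.

For \textbf{(Worst case)} we use one block, with $n=\lceil8\log N\rceil$ and $\ell=c_1n^{-\kappa_\Gamma}$. By \eqref{eq:scaling} it fits in $[0;T]$ if $c_1$ is small. For \textbf{(Single potential)} we use one block for each $k\geq k_0$, with
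\[
\ell_k=2^{-k},\qquad n_k=\lfloor k^{-2}\ell_k^{-1/\kappa_\Gamma}\rfloor .
\]
Block $k$ lasts $O(k^{-2})$. For large $k_0$ we can therefore place it on $[t_{k+1};t_k]$, where $t_{k_0}\leq T$ and $t_k\downarrow0$. At all remaining times we set $(\rho,u,V)=(1,0,0)$. The steps have disjoint supports in time, so in both constructions $u\in\C^1$ and $\norm V_{\C^\beta}\leq\eta$.

\emph{Minimizers.} The field $\nabla u$ is bounded, smooth for $t>0$, and tangent to the faces of $\Omega$. An integral curve is thus determined by its value at time $T$. Let $Q_*$ be the measure on integral curves whose marginal at time $T$ is the Lebesgue measure. Its marginal at $t>0$ is $\rho(t,\cdot)$. In particular it is Lebesgue at the beginning of each block and, by continuity, at $t=0$.

By Lemma \ref{lem:verif}, $Q_*$ is a minimizer, and it is the only one in case (S). In case (H), any minimizer $Q$ is concentrated on integral curves and satisfies $e_T\#Q\leq\bar\rho\,dx$, so $Q\leq\bar\rho\,Q_*$. Let $\mathcal E$ be the set of integral curves that stay in $K$. Since $|K|>\frac34$ and the speed is as small as we wish for large $N$ or $k_0$, every minimizer has $Q(\mathcal E)\geq\frac34$.

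\emph{Small balls.} Consider a block with parameters $(\ell,n)$, and define $c_0>0$ by $\lambda^{c_0}=2^{-1/2}$. Let $B$ be a ball of radius
\begin{equation}\label{eq:radii}
b\ell/3\quad\text{in }\Gamma,\qquad\text{or}\qquad c_2\,(n\ell^2h^{1-2s})^{1/2}\quad\text{in }\Hs .
\end{equation}
If $c_2$ is small, \textbf{(Distance)} shows that two curves of $B\cap\mathcal E$ are separated by at most $c_0n$ steps of the block. By the choice of the realization, $2^{-n/2}Q_*(B\cap\mathcal E)^2\leq C2^{-n}$. Hence every minimizer satisfies
\begin{equation}\label{eq:ball}
Q(B\cap\mathcal E)\leq C2^{-n/4}.
\end{equation}
If $n\geq8\log N$ and $N$ is large, then $N$ such balls have total measure at most $\frac14+CN2^{-n/4}<\frac12$. The radii \eqref{eq:radii} are then lower bounds for $r_N^X(Q,\frac12)$.

Together with \eqref{eq:scaling}, this proves \textbf{(Worst case)}. For \textbf{(Single potential)}, use the first $k$ with $n_k\geq8\log N$. Then $k\asymp\log\log N$, $n_k\asymp\log N$ and $\ell_k^{-1/\kappa_\Gamma}\asymp k^2\log N$, and \eqref{eq:scaling} gives the stated bounds. Finally, \eqref{eq:ball} holds for every $k$. The restriction of $Q$ to $\mathcal E$ therefore gives mass $O(r^D)$ to balls of radius $r$ in $\Gamma$, for every $D$. The mass distribution principle gives the claim on the dimension.
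\end{proof}

\section{The upper bound for general congestion}\label{sec:general}

\begin{thm}[Upper bound, any congestion]\label{thm:general}
Let $0<\beta<2$ and $V\in\C^\beta$. Let $f$ be convex, lower semi-continuous and superlinear, let $\Phi$ be continuous, and let $\mu^0$ be such that $\min J<\infty$. Then every minimizer $Q$ satisfies, for each $\theta\in(0;1)$ and all $N\geq N_0(Q,\theta)$,
\[
r_N^\Gamma(Q,\theta)\leq C\,\theta^{-\frac1{2-\beta}}(\log N)^{-\frac2{2-\beta}},\qquad r_N^{\Hs}(Q,\theta)\leq C\,\theta^{-\frac1{2-\beta}}(\log N)^{s-\frac2{2-\beta}} .
\]
The constant $C$ depends only on $d,T,s,\beta$ and $\norm V_{\C^\beta}$.
\end{thm}

Optimality enters only through the next lemma, which says that nearby players have close velocities on average.

\begin{lem}\label{lem:cross}
Let $\ell:[0;T]\to[0;1]$ be Lipschitz and vanish exactly at $0$ and $T$. To $Q$-almost every $\gamma$ one can attach a function $g_\gamma\geq0$ on $[0;T]$ such that
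\[
\int_\Gamma\norm{g_\gamma}_{\mathbb L^2}^2\,dQ(\gamma)\leq C\int_0^T\big(\ell^\beta+|\ell'|^2\big)dt
\]
and such that any two of these curves satisfy, for almost every $t$,
\begin{equation}\label{eq:cross}
|\gamma(t)-\tilde\gamma(t)|\leq\ell(t)\quad\Longrightarrow\quad|\gamma'(t)-\tilde\gamma'(t)|\leq g_\gamma(t)+g_{\tilde\gamma}(t).
\end{equation}
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
Let $\gamma$ have law $Q$, and let $Y$ be independent of $\gamma$ and uniform on $[-1;1]^d$. Set $Z_t=\gamma(t)+\ell(t)Y$, and let $v(t,x)$ be a Borel version of $\E[Z_t'\mid Z_t=x]$. The laws of $Z_t$ solve the continuity equation with velocity $v$. Apply the superposition principle and fold the resulting curves by $\pi$. This gives a measure $\tilde Q$ whose marginals are the laws of $\pi(Z_t)$ and whose kinetic energy is at most $\frac12\int_0^T\E|v(t,Z_t)|^2dt$.

We compare the other terms of $J(\tilde Q)$ and $J(Q)$. The marginals at times $0$ and $T$ agree. The density of $\pi(Z_t)$ is the convolution of the even extension of $e_t\#Q$ with the law of $\ell(t)Y$, so Jensen's inequality on $\T$ gives $F(e_t\#\tilde Q)\leq F(e_t\#Q)$. Since $Y$ is centered, $\E V(t,x+\ell Y)\leq V(t,x)+C\ell^\beta$. The minimality of $Q$ therefore yields
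\[
\int_0^T\E|\gamma'|^2dt\leq\int_0^T\E|v(t,Z_t)|^2dt+C\int_0^T\ell^\beta dt .
\]
On the other hand,
\[
\E|Z_t'-v(t,Z_t)|^2=\E|Z_t'|^2-\E|v(t,Z_t)|^2=\E|\gamma'|^2+\tfrac d3|\ell'|^2-\E|v(t,Z_t)|^2.
\]
It follows that $\int_0^T\E|\gamma'-v(t,Z_t)|^2dt\leq C\int_0^T(\ell^\beta+|\ell'|^2)dt$. Averaging over $Y$ only, we set
\[
g_\gamma(t)=2^d\,\E_Y\big|\gamma'(t)-v(t,\gamma(t)+\ell(t)Y)\big| ,
\]
which satisfies the integral bound. If $|\gamma(t)-\tilde\gamma(t)|\leq\ell(t)$, the cubes of half-side $\ell(t)$ centered at these two points share at least a fraction $2^{-d}$ of their volume. Averaging $|\gamma'-\tilde\gamma'|\leq|\gamma'-v(t,x)|+|\tilde\gamma'-v(t,x)|$ over $x$ in the intersection gives \eqref{eq:cross}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Let $n$ be a large integer, and set
\[
m=\lceil\sqrt n\rceil,\qquad t_0=2^{-m}T/n,\qquad\ell_0=\big(C_1/(\theta n^2)\big)^{1/(2-\beta)}.
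\]
On $[t_0;T-t_0]$ let $\ell(t)=\ell_0\min\big(1,\sqrt{nt/T},\sqrt{n(T-t)/T}\big)$. On the two end intervals let $\ell$ be affine, with $\ell(0)=\ell(T)=0$. Then $\int|\ell'|^2\lesssim nm\ell_0^2$. Let $\Sigma$ be the set of curves in $\Omega$ with $\norm{g_\gamma}_{\mathbb L^2}\leq n\ell_0$ and $\norm{\gamma'}_{\mathbb L^2}\leq n$. By Lemma \ref{lem:cross} and Markov's inequality,
\[
Q(\Gamma\setminus\Sigma)\leq C\frac\theta{C_1}+C\frac mn+\frac1{n^2}\int_\Gamma\norm{\gamma'}^2_{\mathbb L^2}\,dQ .
\]
This is at most $\theta$ if $C_1=2C$ and $n$ is large. We now divide $\Sigma$ into $e^{Cn}$ classes of small diameter.

\emph{Partitions of time.} Cut $[t_0;T-t_0]$ at the multiples of $T/n$ and at the points $2^{-j}T/n$ and $T-2^{-j}T/n$, $1\leq j\leq m$. This gives at most $n+2m$ \emph{base intervals}. On a base interval $I_0$, the minimum of $\ell$ is $\ell_{I_0}=\ell_0\sqrt{n|I_0|/T}$. For adjacent base intervals these numbers differ by a factor at most $\sqrt2$. We put $\ell_I=\ell_{I_0}$ for $I\subset I_0$.

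Given $\gamma\in\Sigma$, start from the base intervals and keep halving every interval $I$ for which $|I|\int_Ig_\gamma^2>\ell_I^2/64$. An interval of generation $j$ that gets halved satisfies $\int_Ig_\gamma^2>2^jn\ell_0^2/(64T)$, so there are at most $64T2^{-j}n$ of them. The process thus ends after at most $128Tn$ halvings. By the Cauchy--Schwarz inequality, each final interval satisfies $\int_Ig_\gamma\leq\ell_I/8$. The final partition is described by one bit for each interval examined, so at most $e^{Cn}$ partitions occur.

\emph{Itineraries.} Consider the curves of $\Sigma$ that produce a given partition. For each of its intervals $I$, fix a grid of cubes of diameter $\ell_I/2$, and record the cube containing the curve at the left end of $I$. Suppose two curves have the same record for $I$. As long as their distance is at most $\ell_I$, \eqref{eq:cross} bounds it by $\ell_I/2+\ell_I/4$. By continuity it stays below $\ell_I$ on all of $I$. Each record therefore leaves only a bounded number of choices for the next one. The first record has at most $(C2^{m/2}/\ell_0)^d\leq e^n$ possible values. So there are at most $e^{Cn}$ classes of curves with the same partition and the same records.

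\emph{Diameters.} Let $z$ be the difference of two curves of one class. Write $z=z_1+z_2$, where $z_1$ is continuous, equal to $z$ on $[t_0;T-t_0]$, and constant on each end interval. By the above and \eqref{eq:cross},
\[
\norm{z_1}_\infty\leq\ell_0,\qquad\norm{z_1'}_{\mathbb L^2}\leq2n\ell_0,\qquad\norm{z_2}_\infty\leq2n\sqrt{t_0},\qquad\norm{z_2'}_{\mathbb L^2}\leq2n .
\]
We use the inequality $\norm\cdot_{\Hs}\lesssim\norm\cdot_{\mathbb L^2}^{1-s}\norm\cdot_{\mathbb H^1}^s$ and the fact that $t_0$ decays faster than any power of $n$. For large $n$ they give $\norm z_\infty\leq2\ell_0$ and $\norm z_{\Hs}\lesssim n^s\ell_0$. It remains to take $n=\lfloor(\log N)/C\rfloor$.
\end{proof}

\section{The upper bound for strictly convex congestion}\label{sec:strict}

\begin{thm}[Upper bound, case (S)]\label{thm:strict}
Assume (S) and $0<\beta<\frac12$. Let $\mu^0$ be the Lebesgue measure on $\Omega$ and let $\Phi=0$. There are $\eta_0,C>0$ such that, whenever $\norm V_{\C^\beta}\leq\eta_0$, every minimizer satisfies, for $N\geq2$ and $X\in\{\Gamma,\Hs\}$,
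\[
r_N^X(Q,0)\leq C(\log N)^{-\kappa_X},\qquad\tau_N(Q)\leq C(\log N)^{-2\kappa_{\Hs}} ,
\]
with the exponents of line (S) of \eqref{eq:kappa}.
\end{thm}

We first show that the optimal velocity is $\C^\beta$. We then show that a change of coordinates makes it $\C^{2\beta}$.

\begin{lem}\label{lem:exist}
If $\eta_0$ is small, there are $u\in\C^{1,\beta}$ and $\rho\in\C^\beta$ on $[0;T]\times\T$ that solve $\partial_t\rho+\dv(\rho\nabla u)=0$ and satisfy $\norm u_{\C^{1,\beta}}+\norm{\rho-1}_{\C^\beta}\leq\frac12$. Moreover, every minimizer is concentrated on integral curves of $v:=\nabla u$.
\end{lem}

\begin{proof}
Near $0$, the inverse of $f'$ is smooth, takes the value $1$ at $0$, and has derivative $c=1/f''(1)$ there. Given small $u$ and $V$, set $\rho=(f')^{-1}(\partial_tu+\frac12|\nabla u|^2-V)$. The continuity equation with $\rho(0,\cdot)=1$ means that, for all smooth $\psi$ vanishing at $t=T$,
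\[
\int_0^T\!\!\int_\T\big(c\,\partial_tu\,\partial_t\psi+\nabla u\cdot\nabla\psi\big)=\int_0^T\!\!\int_\T H\cdot\nabla_{t,x}\psi,\qquad H=\big(c\,\partial_tu+1-\rho,\ (1-\rho)\nabla u\big).
\]
For a given $H\in\C^\beta$, this linear problem has a unique solution with $u(T,\cdot)=0$, and $\norm u_{\C^{1,\beta}}\lesssim\norm H_{\C^\beta}$. This is the Schauder estimate for equations in divergence form, with a Dirichlet condition on $\{t=T\}$ and a conormal condition on $\{t=0\}$; see \cite[Section 8.11]{GT} and \cite[Chapter 5]{Lie}.

Near the origin, the map $(u,V)\mapsto H$ is smooth from $\C^{1,\beta}\times\C^\beta$ to $\C^\beta$. It vanishes at the origin, and so does its derivative in $u$. The implicit function theorem gives a unique small solution $u$, with $\norm u_{\C^{1,\beta}}\lesssim\norm V_{\C^\beta}$. By uniqueness, $u$ is even in each space variable. Testing with the Lipschitz functions $\psi(t,\pi(x))$ shows that $\rho\mathbf 1_\Omega$ solves the continuity equation in $\R^d$. The superposition principle then provides a measure $Q_*$ to which Lemma \ref{lem:verif} applies.
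\end{proof}

\begin{lem}\label{lem:normal}
There are maps $\Psi,\Xi:[0;T]\times\R^d\to\R^d$ with
\[
|\nabla\Psi-\mathrm{Id}|\leq\tfrac12,\qquad\norm{\nabla\Psi}_{\C^\beta}\leq C,\qquad|\Xi(t,x)-\Xi(t,\tilde x)|\leq C|x-\tilde x|^{2\beta},
\]
such that every integral curve of $v$ satisfies $\frac d{dt}\Psi(t,\gamma(t))=\Xi(t,\gamma(t))$.
\end{lem}

\begin{proof}
Let $\phi$ be a real Schwartz function whose Fourier transform has compact support and equals $1$ near $0$. Set $\phi_k=2^{kd}\phi(2^k\cdot)$, $\rho_k=\phi_k*\rho$, $v_k=\phi_k*v$ and $D_k=\partial_t+v_k\cdot\nabla$. We only consider $k\geq k_0$, with $k_0$ so large that $\rho_k\geq\frac14$. We write $g_k=\OO(m_k)$ if $\norm{\nabla^jg_k}_\infty\leq C_j2^{jk}m_k$ for all $j\geq0$. Thus $\rho_k$, $1/\rho_k$ and $v_k$ are $\OO(1)$, while $\nabla\rho_k$, $\nabla v_k$ and $\partial_t\rho_k=-\dv\phi_k*(\rho v)$ are $\OO(2^{k(1-\beta)})$.

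\emph{Removing one scale.} Let $G_k=2^{k(d-2)}G_0(2^k\cdot)$ be the Schwartz function with $\Delta G_k=\phi_k-\phi_{k-1}$, and let $\xi_k=\nabla G_k*\rho$. Then
\[
\xi_k=\OO(2^{-k(1+\beta)}),\qquad\partial_t\xi_k=-\nabla^2G_k*(\rho v)=\OO(2^{-k\beta}).
\]
Because $v$ is a gradient, $\nabla^2G_k*v=v_k-v_{k-1}$. Since $\int\nabla^2G_k=0$, expanding the product below gives
\[
D_k\xi_k+\rho_k(v_k-v_{k-1})=-\int\nabla^2G_k(x-y)\big(\rho(y)-\rho_k(x)\big)\big(v(y)-v_k(x)\big)\,dy .
\]
Each of the two differences is at most $C2^{-k\beta}(1+2^k|x-y|)$, and each derivative in $x$ costs a factor $2^k$. The right-hand side is therefore $\OO(2^{-2k\beta})$.

Set $\zeta_k=\xi_k/\rho_k$ and $\Theta_k(t,x)=x+\zeta_k(t,x)$. Then $\zeta_k=\OO(2^{-k(1+\beta)})$ and $\partial_t\zeta_k=\OO(2^{-k\beta})$. Both $\xi_kD_k\rho_k/\rho_k^2$ and $v_{k-1}\circ\Theta_k-v_{k-1}$ are $\OO(2^{-2k\beta})$, where compositions are taken at fixed $t$. Consequently
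\begin{equation}\label{eq:conj}
D_k\Theta_k=v_{k-1}\circ\Theta_k+E_k,\qquad E_k=\OO(2^{-2k\beta}).
\end{equation}

\emph{Composing the scales.} Let $\Psi_{k_0}=\mathrm{id}$ and $\Psi_k=\Psi_{k-1}\circ\Theta_k$. If $k_0$ is large, then $|\nabla\Psi_k-\mathrm{Id}|\leq\prod_{j>k_0}(1+C2^{-j\beta})-1\leq\frac12$. By the chain rule, $A_k=\norm{\nabla_{t,x}\nabla\Psi_k}_\infty$ satisfies
\[
A_k\leq(1+C2^{-k\beta})A_{k-1}+C2^{k(1-\beta)},
\]
so $A_k\lesssim2^{k(1-\beta)}$. It follows that $\norm{\nabla\Psi_k-\nabla\Psi_{k-1}}_\infty\lesssim2^{-k\beta}$. Hence $\Psi_k$ and $\nabla\Psi_k$ converge uniformly, to $\Psi$ and $\nabla\Psi$. Between two points of space-time at distance $r$, $\nabla\Psi$ varies by at most $C2^{-k\beta}+A_kr$. Choosing $2^{-k}\asymp r$ shows that $\nabla\Psi\in\C^\beta$.

Let $\Xi_k=D_k\Psi_k$. By \eqref{eq:conj},
\[
\Xi_k=\Xi_{k-1}\circ\Theta_k+(\nabla\Psi_{k-1}\circ\Theta_k)\,E_k .
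\]
Thus $B_k=\norm{\nabla\Xi_k}_\infty$ satisfies $B_k\leq(1+C2^{-k\beta})B_{k-1}+C2^{k(1-2\beta)}$. As $\beta<\frac12$, we get $B_k\lesssim2^{k(1-2\beta)}$, and then $\norm{\Xi_k-\Xi_{k-1}}_\infty\lesssim2^{-2k\beta}$. As before, $\Xi_k$ converges uniformly to a map $\Xi$ that is $2\beta$-H\"older in $x$. Along an integral curve of $v$,
\[
\frac d{dt}\Psi_k(t,\gamma)=\Xi_k(t,\gamma)+\nabla\Psi_k(t,\gamma)\,(v-v_k)(t,\gamma),
\]
and we conclude by letting $k\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strict}]
Let $\gamma,\tilde\gamma$ be integral curves of $v$ in $\Omega$. Set $z=\gamma-\tilde\gamma$ and $\hat z=\Psi(t,\gamma)-\Psi(t,\tilde\gamma)$. Then $\hat z=M(t)z$, where $M(t)=\int_0^1\nabla\Psi(t,\tilde\gamma+rz)\,dr$. The matrix $M$ is within $\frac12$ of the identity. It is $\beta$-H\"older in $t$, because the curves are Lipschitz. By Lemma \ref{lem:normal}, $|\hat z'|\lesssim|\hat z|^{2\beta}$, so $|\hat z|^{1-2\beta}$ is Lipschitz in $t$.

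Let $n\geq1$ and $\ell=n^{-1/(1-2\beta)}$. If $|z|\leq\ell$ at some time, it follows that $|z|\lesssim\ell$ during the next time interval of length $T/n$. Fix a grid of cubes of diameter $\ell$, and record the cube containing each integral curve at the times $jT/n$. Each record leaves a bounded number of choices for the next. The integral curves thus fall into at most $C\ell^{-d}C^n\leq e^{C'n}$ classes, each of diameter $O(\ell)$ in $\Gamma$.

Within one class we have $|z'|\lesssim\ell^\beta$, $|\hat z|\lesssim\ell$ and $|\hat z'|\lesssim\ell^{2\beta}$. Using $z=M^{-1}\hat z$, we obtain the two bounds
\[
|z(t+h)-z(t)|\lesssim h\ell^\beta,\qquad|z(t+h)-z(t)|\lesssim\ell h^\beta+\min(h\ell^{2\beta},\ell).
\]
We use the first for $h\leq\ell$ and the second for $h>\ell$. Since $\beta<\frac12<s<1$,
\begin{align*}
[z]^2_{[0;T]}&\lesssim\int_0^\ell\ell^{2\beta}h^{1-2s}\,dh+\int_\ell^\infty\ell^2h^{2\beta-1-2s}\,dh+\int_0^\infty\frac{\min(h\ell^{2\beta},\ell)^2}{h^{1+2s}}\,dh\\
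&\lesssim\ell^{2+2\beta-2s}+\ell^{2+4\beta s-2s}\lesssim\ell^{2(1+\beta-s)} .
\end{align*}
Each class therefore has diameter $O(\ell^{1+\beta-s})$ in $\Hs$. Taking $n=\lfloor(\log N)/C'\rfloor$ gives the bounds on $r_N^X(Q,0)$. Small values of $N$ are covered because the integral curves form a bounded set of $\Hs$.

To bound $\tau_N$, use a division into at most $\sqrt N$ classes and send each class to one of its curves. Rounding the resulting weights to multiples of $1/N$ moves a mass at most $N^{-1/2}$ over a bounded distance. Hence $\tau_N(Q)\lesssim(\log N)^{-2\kappa_{\Hs}}+N^{-1/2}$.
\end{proof}

\section{Consequences for the Lagrangian discretization}\label{sec:conseq}

\begin{cor}
Let $d\geq2$, let $\mu^0$ be the Lebesgue measure on $\Omega$ and let $\Phi=0$.
\begin{enumerate}
\item Assume (S), $0<\beta<\frac12$ and $0<\eta\leq\eta_0$. Then, as $N\to\infty$,
\[
\sup_{\norm V_{\C^\beta}\leq\eta}\ \sup_{Q\text{ minimizer}}\tau_N(Q)\asymp(\log N)^{-\frac{2(1+\beta-s)}{1-2\beta}} .
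\]
\item Assume (H) or (S), and let $V$ be the single potential of Theorem \ref{thm:lower}. If $\tau_N(Q)=o(\epsilon_N)$ for some minimizer $Q$, then $\epsilon_N\geq(\log N)^{-2\kappa_{\Hs}-o(1)}$.
\item For the same $V$, every probability measure $Q_N$ with at most $N$ atoms and every minimizer $Q$ satisfy $W_{1,\Gamma}(Q_N,Q)\geq(\log N)^{-\kappa_\Gamma-o(1)}$. This applies to the discrete minimizers of \cite{Sar}, whatever the regularization parameter and the time step.
\end{enumerate}
\end{cor}

\begin{proof}
The first two claims follow from \eqref{eq:taur} and Theorems \ref{thm:lower} and \ref{thm:strict}. For the third, take $r<r_N^\Gamma(Q,\frac12)$. At least half of the mass of $Q$ lies at distance more than $r$ from the atoms of $Q_N$, so $W_{1,\Gamma}(Q_N,Q)\geq r/2$.
\end{proof}

\begin{rmk}
The corollary concerns the hypothesis of \cite{Sar} and the distance between measures on trajectories. It does not say that the scheme diverges when $\epsilon_N$ decays faster, and it gives no lower bound for the error on time marginals or on the minimal value.

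Our potentials depend on time. The general framework of \cite{Sar} allows this, but its experiments use autonomous potentials, and we make no claim about those. In the examples for case (H), the density constraint is satisfied without being saturated by $Q_*$.

Finally, Theorem \ref{thm:general} does not control the discarded players well enough to bound the mean square error $\tau_N$ at the same rate. For hard congestion, we have thus determined the sharp exponent of $r_N^X(Q,\frac12)$, but only a lower bound for $\tau_N$.
\end{rmk}

\begin{thebibliography}{99}
\bibitem{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.
\bibitem{BCS} J.-D. Benamou, G. Carlier and F. Santambrogio, \emph{Variational mean field games}, in Active Particles, Vol. 1, Birkh\"auser, 2017.
\bibitem{BS} M. Sh. Birman and M. Z. Solomyak, \emph{Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$}, Mat. Sb. 73 (1967).
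\bibitem{BCG} A. Blumenthal, M. Coti Zelati and R. S. Gvalani, \emph{Exponential mixing for random dynamical systems and an example of Pierrehumbert}, Ann. Probab. 51 (2023); arXiv:2204.13651.
\bibitem{CHR} M. Colombo, E. Hess-Childs and K. Rowan, \emph{Effective Lagrangian regularity and the uniqueness threshold for random H\"older velocity fields}, arXiv:2608.05931.
\bibitem{CET} P. Constantin, W. E and E. S. Titi, \emph{Onsager's conjecture on the energy conservation for solutions of Euler's equation}, Comm. Math. Phys. 165 (1994).
\bibitem{CDL} G. Crippa and C. De Lellis, \emph{Estimates and regularity results for the DiPerna--Lions flow}, J. Reine Angew. Math. 616 (2008).
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic partial differential equations of second order}, Springer, 2001.
\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. 6 (2006).
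\bibitem{LL} J.-M. Lasry and P.-L. Lions, \emph{Mean field games}, Jpn. J. Math. 2 (2007).
\bibitem{Lie} G. M. Lieberman, \emph{Oblique derivative problems for elliptic equations}, World Scientific, 2013.
\bibitem{LP} H. Luschgy and G. Pag\`es, \emph{Functional quantization of Gaussian processes}, J. Funct. Anal. 196 (2002).
\bibitem{Mat} J. N. Mather, \emph{Action minimizing invariant measures for positive definite Lagrangian systems}, Math. Z. 207 (1991).
\bibitem{MM} Q. M\'erigot and J.-M. Mirebeau, \emph{Minimal geodesics along volume preserving maps, through semi-discrete optimal transport}, SIAM J. Numer. Anal. 54 (2016); arXiv:1505.03306.
\bibitem{Mun} S. Mu\~noz, \emph{Classical and weak solutions to local first-order mean field games through elliptic regularity}, Ann. Inst. H. Poincar\'e C 39 (2022).
\bibitem{Otto} F. Otto, \emph{The geometry of dissipative evolution equations: the porous medium equation}, Comm. Partial Differential Equations 26 (2001).
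\bibitem{Pie} R. T. Pierrehumbert, \emph{Tracer microstructure in the large-eddy dominated regime}, Chaos Solitons Fractals 4 (1994).
\bibitem{PS} A. Prosinski and F. Santambrogio, \emph{Global-in-time regularity via duality for congestion-penalized mean field games}, Stochastics 89 (2017).
\bibitem{Sar} C. Sarrazin, \emph{Lagrangian discretization of variational mean field games}, SIAM J. Control Optim. 60 (2022); arXiv:2010.11519.
\end{thebibliography}
\end{document}
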